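# Euclidean-Invariant Tree-Sliced Wasserstein Distances: Rigidity and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distance-based Tree-Sliced Wasserstein (Db-TSW) distance was designed to use the positional information of a tree system while remaining invariant under the Euclidean group $\mathrm E(d)$. We ask which invariant distances this construction can produce. The exact answer is rigid: for every tree structure, tree distribution and continuous splitting map, an invariant tree-sliced distance equals the Sliced Wasserstein distance $\mathrm{SW}_1$. In particular, the invariance asserted for Db-TSW fails, and no fixed tree distribution repairs it. Invariance does return when the root distribution spreads to infinity, and the tree then leaves a trace. For softmax splitting, the limit is $\mathrm{SW}_1$ plus an explicit mixture of logistically smoothed copies of $\mathrm{SW}_1$. For arbitrary invariant splitting maps on $k\ge2$ orthogonal lines, we determine all limits. They are exactly the sums of $\mathrm{SW}_1$ and a translation-invariant distance of $L^1$ type, sliced over projections of dimension $\min(k+1,d)$. Each additional line strictly enlarges this class until $k=d-1$.

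## 1 Introduction

Optimal transport with Euclidean cost does not depend on the choice of origin or orthonormal axes. The Sliced Wasserstein (SW) distance (Rabin et al., 2011; Bonneel et al., 2015) keeps this symmetry and is much cheaper, since it only transports along lines.

Tree-sliced distances on systems of lines (Tran et al., 2024) glue several lines into a tree and divide the mass of each point among them through a splitting map. Tran et al. (2025a) introduced $\mathrm E(d)$-invariant splitting maps in order to make the resulting distance, Db-TSW, invariant. They show that the transport cost is unchanged when the measures and the tree move together. Their Theorem 5.2 concludes that Db-TSW is invariant, but the last step of its proof replaces $d\sigma(g\mathcal L)$ by $d\sigma(\mathcal L)$, and no probability distribution $\sigma$ on tree systems is translation invariant.

This gap does not by itself settle the matter, because a non-invariant distribution might still give an invariant average. We therefore ask:

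> *Which Euclidean-invariant distances can tree systems produce, exactly or in the limit?*

**Related work.** Transport on trees has a closed form (Evans & Matsen, 2012; Le et al., 2019). Invariant splitting maps have been extended to spheres (Tran et al., 2025b), where the group is compact and the difficulty above disappears, and to nonlinear projections (Tran et al., 2025c). Position-aware tree sampling is studied by Tran et al. (2026). Sharp comparisons between sliced and ordinary Wasserstein distances are due to Carlier et al. (2025) and Zighem (2026). To our knowledge, neither the invariant tree-sliced distances nor their limits have been determined.

Our rigidity proof uses equimeasurability in $L^1$ (Rudin, 1976; Hardin, 1981). Applying this tool to translation-invariant norms is an idea from the theory of stable processes and zonoids (Rosiński, 1995; Molchanov et al., 2014). Spreading the root is a form of Følner averaging. Smoothed sliced distances, with Gaussian noise, appear in Rakotomamonjy & Ralaivola (2021).

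**Contribution.** We prove three results.

1. Invariance under a single generic translation forces the splitting map to be constant on almost every tree. Hence $\mathrm{SW}_1$ is the only $\mathrm E(d)$-invariant tree-sliced distance on systems of lines.
2. Softmax Db-TSW has an explicit invariant limit, which lies between $\mathrm{SW}_1$ and $(1+\kappa)\mathrm{SW}_1$. Both constants are sharp. For orthogonal lines, $\kappa$ has a closed form that does not depend on $d$.
3. We classify the limits over all invariant splitting maps on orthogonal lines, and show that they form a strict hierarchy in the number of lines.

**Organization.** Section 2 fixes notation. Sections 3, 4 and 5 present the three results in order. Appendix A contains auxiliary lemmas, and Appendix B contains the proofs.

## 2 Preliminaries

**Measures.** All measures being compared have compact support. Let $\mathcal P_r$ be the set of probability measures on the closed centered ball $B_r$. *Locally uniform* convergence of distances means uniform convergence on each $\mathcal P_r\times\mathcal P_r$. Every distance below is a seminorm of $f=\mu-\nu$, and we write $D(f)=D(\mu,\nu)$. Translation by $v$ is denoted by $\tau_v$.

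**Sliced Wasserstein distance.** Let $\mathrm W_\theta(f)$ be the $1$-Wasserstein distance between the images of $\mu$ and $\nu$ under $\langle\cdot,\theta\rangle$. Then $\mathrm{SW}_1=\mathbb E\,\mathrm W_\theta$, with $\theta$ uniform on $\mathbb S^{d-1}$. With $S(t)=(1+e^{-t})^{-1}$ and $\lambda>0$, put
$$\mathrm{SW}_1^{\lambda}(f)=\mathbb E_\theta\int_{\mathbb R}\Big|\int S\big(\lambda(b+\langle y,\theta\rangle)\big)\,df(y)\Big|\,db .$$
This is the sliced distance after logistic noise of scale $1/\lambda$ is added to each projection. Hence $\mathrm{SW}_1^\lambda\le \mathrm{SW}_1$, with equality for pairs of Dirac masses.

**Tree systems.** A tree system $\mathcal L$ consists of copies of $k$ lines with directions $\theta_1,\dots,\theta_k$, glued at finitely many points into a tree with its path metric. On line $i$ we use the coordinate $\langle\cdot,\theta_i\rangle$. For $j\ne i$, let $b_{ij}$ be the coordinate of the point of line $i$ that is closest to line $j$ in the tree. The system is *concurrent* if all lines are glued at one root $x$, so that $b_{ij}=\langle x,\theta_i\rangle$.

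**Splitting maps.** A splitting map $\alpha(y,\mathcal L)$ takes values in the simplex $\Delta_{k-1}$, is continuous in $y\in\mathbb R^d$, and is measurable in $\mathcal L$. We abbreviate its components to $\alpha_i(y)$. It is *invariant* if $\alpha(gy,g\mathcal L)=\alpha(y,\mathcal L)$ for all $g\in \mathrm E(d)$. The *softmax* map is
$$\alpha_i(y)\propto\exp\big(\zeta\operatorname{dist}(y,\text{line }i)\big),$$
where $\zeta\in\mathbb R$ is the parameter called $\delta$ by Tran et al. (2025a).

**Tree-sliced distance.** The Radon transform on $\mathcal L$ sends the fraction $\alpha_i(y)$ of the mass at $y$ to its orthogonal projection on line $i$. By the closed form on trees, the $1$-Wasserstein distance between the two transformed measures is
$$\mathrm W_{\mathcal L}(f)=\sum_{i=1}^k\int_{\mathbb R}\Big|\int\varphi_{\mathcal L,i,s}\,df\Big|\,ds, \tag{1}$$
where
$$\varphi_{\mathcal L,i,s}(y)=\alpha_i(y)\mathbf 1\{\langle y,\theta_i\rangle>s\}+\sum_{j\ne i}\alpha_j(y)\mathbf 1\{b_{ij}>s\}. \tag{2}$$
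Indeed, (2) is the mass that $y$ sends to the upper side of a cut at the point $s$ of line $i$. For a probability distribution $\sigma$ on tree systems, set
$$D_{\alpha,\sigma}=\int \mathrm W_{\mathcal L}\,d\sigma(\mathcal L).$$
This includes the distance of Tran et al. (2024), and it is Db-TSW when $\alpha$ is invariant.

## 3 Rigidity of $\mathrm E(d)$-invariant tree-sliced distances

Call $v\in\mathbb R^d$ *generic* if, $\sigma$-almost surely, $\langle v,\theta_i\rangle\neq0$ for all $i$. By Fubini's theorem, almost every $v$ is generic. If each direction is uniformly distributed, every $v\ne0$ is generic.

**Theorem 3.1.** *Let $\alpha$ be any splitting map and $\sigma$ any probability distribution on tree systems such that $D=D_{\alpha,\sigma}$ is finite on pairs of Dirac masses. Fix one generic $v$. The following are equivalent.*

*(a) $D(\tau_v\mu,\tau_v\nu)=D(\mu,\nu)$ for all finitely supported $\mu,\nu$.*

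*(b) The map $\alpha(\cdot,\mathcal L)$ is constant for $\sigma$-almost every $\mathcal L$.*

*(c) $D=\int\mathrm W_\theta\,d\rho(\theta)$ for a probability measure $\rho$ on $\mathbb S^{d-1}$.*

*Consequently, $D$ is $\mathrm E(d)$-invariant if and only if $D=\mathrm{SW}_1$.*

Appendix B.1 gives the proof. Far from the gluing points, the function (2) is constant on the side of its jump that faces them, so it reveals where the tree is. Equimeasurability shows that averaging over trees cannot hide this information.

**Remark 1.** The softmax map with $\zeta\ne0$ is nonconstant whenever two lines are distinct. For $d,k\ge2$ and the samplers used by Tran et al. (2025a), Db-TSW is therefore not invariant under any nonzero translation. This contradicts the invariance part of their Theorem 5.2. It does not concern the metric axioms.

**Remark 2.** If the $b_{ij}$ are integrable, then $D$ is finite, and $D(\delta_y,\delta_{y'})\to0$ as $y'\to y$ by dominated convergence. By mollification, invariance on measures with densities then already implies (a). The theorem concerns a fixed $\sigma$, as in the definition of Db-TSW. Choosing $\sigma$ from the pair $(\mu,\nu)$ defines a different functional.

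## 4 The invariant limit of softmax Db-TSW

From now on, trees are concurrent. The root has law $\mathcal N(0,R^2I_d)$ and is independent of $\Theta=(\theta_1,\dots,\theta_k)$. The law of $\Theta$ is $\mathrm O(d)$-invariant, and the lines are almost surely pairwise nonparallel. For $d\ge2$, this covers independent uniform directions and uniform orthonormal frames. We write $D_{\alpha,R}$ for the resulting distance.

For $z\in\mathbb R^d$, put $t_i(z)=\langle z,\theta_i\rangle$ and $d_i(z)=(|z|^2-t_i(z)^2)^{1/2}$. Line $i$ *leads* at $z$ if it maximizes $\zeta d_i(z)$. The leader changes across the *walls*
$$\Sigma_{ij}^\pm=\big\{z:\ \langle z,\theta_i\pm\theta_j\rangle=0,\ \ t_i(z)\neq0,\ \ \zeta d_l(z)<\zeta d_i(z)\text{ for } l\ne i,j\big\}.$$
Let $q$ be the standard Gaussian density on $\mathbb R^d$. Define a measure on $(0,\infty)$ by
$$\Lambda(B)=\mathbb E_\Theta\sum_{i<j,\ \pm}\int_{\Sigma^\pm_{ij}}\mathbf 1_B\!\Big(\frac{|\zeta|\,|\theta_i\pm\theta_j|\,|t_i(z)|}{d_i(z)}\Big)\,2|t_i(z)|\,q(z)\,d\mathcal H^{d-1}(z). \tag{3}$$
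Its total mass $\kappa$ depends on $\zeta$ only through the sign.

**Theorem 4.1.** *Let $d,k\ge2$, and let $\alpha$ be the softmax map with $\zeta\neq0$. Then $0<\kappa<\infty$, and as $R\to\infty$, locally uniformly,*
$$D_{\alpha,R}\longrightarrow D_\infty=\mathrm{SW}_1+\int_0^\infty\mathrm{SW}_1^\lambda\,d\Lambda(\lambda). \tag{4}$$
*Thus $D_\infty$ is an $\mathrm E(d)$-invariant metric, and*
$$\mathrm{SW}_1\le D_\infty\le(1+\kappa)\,\mathrm{SW}_1,$$
*with both constants sharp. For orthonormal frames,*
$$\kappa=\begin{cases}\sqrt2\,\big(1-\mathbb E\min_{i\le k}Z_i^2\big),&\zeta>0,\\[2pt] \sqrt2\,\big(\mathbb E\max_{i\le k}Z_i^2-1\big),&\zeta<0,\end{cases} \tag{5}$$
*where the $Z_i$ are independent standard normal variables.*

Appendix B.2 gives the proof. For example, two orthogonal lines in the plane give
$$D_\infty=\mathrm{SW}_1+\frac{2\sqrt2}{\pi}\,\mathrm{SW}_1^{\sqrt2|\zeta|}.$$

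**Remark 3.** The second term of (4) comes from rare trees. With probability of order $1/R$, the data lie near a wall, and mass must travel a distance of order $R$ through the root.

**Remark 4.** As $R\to\infty$, $(2\pi R^2)^{d/2}D_{\alpha,R}$ increases to the integral of $\mathrm W_{\mathcal L}$ with Lebesgue measure on the root. Using this invariant measure in place of $\sigma$ therefore gives $+\infty$ whenever $\mu\ne\nu$. The metric $D_\infty$ is the leading coefficient of the divergence.

## 5 All invariant limits

The limit (4) involves only one-dimensional projections, whatever the number of lines. Other splitting maps can do more.

**Definition 5.1.** A *feature distance* on $\mathbb R^m$ is a locally uniform limit of finite sums $\sum_j|\int g_j\,d(\mu-\nu)|$ with continuous $g_j$. It need not separate measures. Its *slicing* is
$$\mathsf S_mN(\mu,\nu)=\mathbb E\,N(P\sharp\mu,P\sharp\nu),$$
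where $P$ is a uniformly random $m\times d$ matrix with orthonormal rows.

Let $\Theta$ be a uniform orthonormal $k$-frame. Denote by $\mathcal D_k$ the set of locally uniform limits of $D_{\alpha_n,R_n}$, where $R_n\to\infty$ and the $\alpha_n$ are invariant splitting maps. No common modulus of continuity is assumed. Clearly $\mathcal D_1=\{\mathrm{SW}_1\}$.

**Theorem 5.2.** *Let $2\le k\le d$ and $m=\min(k+1,d)$. Then*
$$\mathcal D_k=\big\{\mathrm{SW}_1+\mathsf S_mN:\ N\text{ is a translation-invariant feature distance on }\mathbb R^m\big\}.$$
*In particular, every limit is an $\mathrm E(d)$-invariant metric that dominates $\mathrm{SW}_1$.*

Appendix B.3 gives the proof. The extra dimension comes from the distance to the affine span of the tree.

To compare the classes, fix a smooth even probability density $\psi$ supported in $B_1$. Let $\mu_n,\nu_n$ have densities $(1\pm\sin ny_1)\psi(y)$.

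**Corollary 5.3.** *In the setting of Theorem 5.2, every $D\in\mathcal D_k$ satisfies $D(\mu_n,\nu_n)=O(n^{-(d-m)})$. Some $D\in\mathcal D_k$ satisfies $D(\mu_n,\nu_n)\ge c\,n^{-(d-m)}/\log^2n$ for all large $n$, with $c>0$. For $d\ge3$,*
$$\mathcal D_1\subsetneq\mathcal D_2\subsetneq\dots\subsetneq\mathcal D_{d-1}=\mathcal D_d .$$

Appendix B.4 gives the proof.

**Remark 5.** The maximum mean discrepancy (MMD) with a Gaussian kernel is a multiple of $\mathbb E|\int G\,df|$ for a smooth isotropic Gaussian field $G$. Thus $\mathrm{SW}_1+\mathrm{MMD}\in\mathcal D_k$ whenever $k\ge\max(2,d-1)$. By Theorem 3.1, however, no member of $\mathcal D_k$ other than $\mathrm{SW}_1$ is itself a tree-sliced distance.

## 6 Conclusion

With a fixed tree distribution, position-dependent splitting is incompatible with Euclidean invariance. The two become compatible in the limit of spreading roots, where $k\ge2$ orthogonal lines give access to projections of dimension exactly $\min(k+1,d)$. Softmax splitting uses only one of these dimensions, and its limit is bi-Lipschitz equivalent to $\mathrm{SW}_1$. Our results concern transport of order one with linear projections, and they do not address performance in training. Higher orders and nonlinear projections remain open.

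## A Auxiliary lemmas

The first lemma is the classical equimeasurability principle. We include its short proof.

**Lemma A.1.** *Let $X=(X_t)$ and $X'=(X'_t)$ be families in $L^1(M)$ indexed by a countable set $T$. Suppose that $\|\sum c_tX_t\|_1=\|\sum c_tX'_t\|_1$ for all finitely supported $c$. If a Borel set $E\subset\mathbb R^T$ is invariant under multiplication by nonzero scalars, then for every $t$,*
$$\int|X_t|\mathbf 1_E(X)\,dM=\int|X'_t|\mathbf 1_E(X')\,dM .$$

*Proof.* Consider $Y=X/X_t$ under the finite measure $|X_t|\,dM$. The second distributional derivative of $u\mapsto\|uX_t-\langle c,X\rangle\|_1$ is twice the law of $\langle c,Y\rangle$. By Cramér–Wold, the norms determine all finite-dimensional laws of $Y$, and hence its law. Finally, $\mathbf 1_E(X)=\mathbf 1_E(Y)$ where $X_t\neq0$. ∎

**Lemma A.2.**

*(i) Let $(g_\omega)$ be a measurable family of continuous functions with $\int\sup_{B_r}|g_\omega|\,dM(\omega)<\infty$ for all $r$. Then $\int|\int g_\omega\,df|\,dM(\omega)$ is a feature distance. Feature distances are preserved by locally uniform limits, by averaging over the orthogonal group, and by slicing.*

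*(ii) A feature distance satisfies $N(\mu,\nu)\le\int N(\delta_u,\delta_{u'})\,d\pi(u,u')$ for every coupling $\pi$ of $\mu$ and $\nu$.*

*(iii) Suppose that feature distances $N_n$ satisfy, for every $r$,*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup\{N_n(\delta_u,\delta_{u'}):u,u'\in B_r,\ |u-u'|\le\varepsilon\}=0 .$$
*Then a subsequence converges locally uniformly. If the sequence converges pointwise, it converges locally uniformly.*

*Proof.* For (i), approximate the Bochner integrable map $\omega\mapsto g_\omega\in C(B_r)$ by simple maps, and diagonalize in $r$. The closure properties follow. Statement (ii) holds for finite sums and passes to limits.

For (iii), fix $r$ and $\eta>0$. Subdividing segments and using (ii), we find $\varepsilon>0$ such that $N_n\le\eta(1+\mathrm W_1/\varepsilon)$ on $\mathcal P_r^2$ for all large $n$. Each $N_n$ is continuous and satisfies the triangle inequality. The sequence is therefore bounded and equicontinuous on the compact space $(\mathcal P_r,\mathrm W_1)^2$, and Arzelà–Ascoli applies. ∎

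**Lemma A.3.** *In the setting of Section 4, let $\alpha$ be invariant and let $x$ be the root. Define the feature distance*
$$N_{\alpha,R}(f)=\mathbb E\sum_i|\langle x,\theta_i\rangle|\,\Big|\int\alpha_i\,df\Big| .$$
*Then, on $\mathcal P_r^2$,*
$$|D_{\alpha,R}-\mathrm{SW}_1-N_{\alpha,R}|\le6r\sup_{y\in B_r}\mathbb E\sum_i|\alpha_i(y)-\alpha_i(0)|\le12r. \tag{6}$$

*Proof.* Put $b=\langle x,\theta_i\rangle$ and $e_i=\int|\alpha_i-\alpha_i(0)|\,d(\mu+\nu)$. Up to an additive constant, (2) equals $\alpha_ih_s$, where
$$h_s(y)=\mathbf 1\{\langle y,\theta_i\rangle>s\}-\mathbf 1\{b>s\}.$$

For $|s|>r$, the function $h_s$ is constant on $B_r$. It has modulus one for a set of $s$ of length $(|b|-r)_+$ and vanishes otherwise. These $s$ contribute $|b|\,|\int\alpha_i\,df|$ to (1), with error at most $re_i$.

For $|s|\le r$, replace $\alpha_i$ by $\alpha_i(0)$. These $s$ contribute $\alpha_i(0)\mathrm W_{\theta_i}(f)$, with error at most $2re_i$.

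Rotating $\mathcal L$ about $0$ by an independent Haar matrix preserves its law and leaves $\alpha(0,\mathcal L)$ unchanged. Hence $\mathbb E\sum_i\alpha_i(0)\mathrm W_{\theta_i}=\mathrm{SW}_1$, and (6) follows. ∎

## B Theoretical proofs

### B.1 Proof of Theorem 3.1

If (b) holds, then (1) gives $\mathrm W_{\mathcal L}=\sum_i\alpha_i\mathrm W_{\theta_i}$. This is (c) with $\rho=\mathbb E\sum_i\alpha_i\delta_{\theta_i}$. Clearly (c) implies (a). If $D$ has the form (c) and is rotation invariant, averaging over $\mathrm O(d)$ gives $D=\mathrm{SW}_1$. It remains to prove that (a) implies (b).

**Step 1: a function (2) that jumps is constant on both sides of the jump.** Let $M$ be the product of $\sigma$, counting measure and Lebesgue measure on triples $(\mathcal L,i,s)$. Fix $y\in\mathbb R^d$. For $n\in\mathbb Z$ and $t\in\mathbb Q$, set
$$X^n_t=\varphi_{\mathcal L,i,s}\big(y+(n+t)v\big)-\varphi_{\mathcal L,i,s}(y+nv).$$
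Then $|X_t^n|\le1$, and $X^n_t\in L^1(M)$ because $D$ is finite on Dirac masses. Moreover,
$$\Big\|\sum c_tX^n_t\Big\|_1=D(\tau_{nv}f),\qquad f=\sum c_t(\delta_{y+tv}-\delta_y).$$
The measure $f$ is a multiple of a difference of finitely supported probability measures. By (a), this norm does not depend on $n$.

Fix rationals $p<p'$. Let $E_-$ be the set of functions $\mathbb Q\to\mathbb R$ that are not uniformly continuous on $\mathbb Q\cap[p,p']$ and are nonconstant on $\mathbb Q\cap(-\infty,p)$. Define $E_+$ in the same way, with $(p',\infty)$ in place of $(-\infty,p)$. Both sets are Borel and scale invariant. By Lemma A.1,
$$m^\pm_t=\int|X_t^n|\,\mathbf 1_{E_\pm}(X^n)\,dM$$
does not depend on $n$.

Since $\alpha$ is continuous, $X^n\in E_\pm$ forces $s$ to lie in
$$I_n=\{\langle y+(n+t)v,\theta_i\rangle:p\le t\le p'\}.$$
This interval has length at most $(p'-p)|v|$. Fix $(\mathcal L,i)$, let $n$ be large and positive, and let $s\in I_n$.

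- If $\langle v,\theta_i\rangle>0$, then $s$ exceeds all $b_{ij}$. So (2) equals $0$ at $y+(n+t)v$ for every $t<p$.
- If $\langle v,\theta_i\rangle<0$, then $s$ is below all $b_{ij}$. So (2) equals $1$ at these points.

In both cases $X^n\notin E_-$. Dominated convergence in $\mathcal L$ gives $m^-_t=0$. Letting $n\to-\infty$ gives $m_t^+=0$ in the same way.

Every element of $E_\pm$ has a nonzero coordinate, so $M(X^0\in E_\pm)=0$. Take the union over $p,p'$. For almost every $(\mathcal L,i,s)$, we conclude:

$(\ast)$ If $t\mapsto\varphi_{\mathcal L,i,s}(y+tv)$ has a jump, then it is constant on each side of the jump.

**Step 2: $\alpha$ is constant along $v$.** Fix $(\mathcal L,i)$ such that $(\ast)$ holds for almost every $s$. Put $g(t)=\alpha_i(y+tv)$ and $s(t)=\langle y+tv,\theta_i\rangle$. Let $J$ be an open interval on which $g>0$ and $s(t)$ avoids the values $b_{ij}$.

For almost all $u<u'$ in $J$, the functions (2) with thresholds $s(u)$ and $s(u')$ satisfy $(\ast)$. They jump at $u$ and $u'$ respectively, so both are constant on $(u,u')$. Their difference there is $\pm g$. Hence $g$ is constant on $J$.

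The continuous function $g$ thus takes only countably many values, so it is constant. Apply this to all $y\in\mathbb Q^d$ and use continuity. Almost surely, $\alpha(y+tv)=\alpha(y)$ for all $y$ and $t$.

**Step 3: $\alpha$ is constant.** Fix $y,y'$. For large $n$, consider the thresholds $s$ that separate all $b_{ij}$ from both $\langle y+nv,\theta_i\rangle$ and $\langle y'+nv,\theta_i\rangle$. (For $k=1$ there is nothing to prove.) They form an interval of length $n|\langle v,\theta_i\rangle|+O_{\mathcal L}(1)$. For these $s$, Step 2 shows that the values of (2) at the two points differ by $\pm(\alpha_i(y)-\alpha_i(y'))$. By Fatou's lemma and (a),
$$\mathbb E\sum_i|\langle v,\theta_i\rangle|\,|\alpha_i(y)-\alpha_i(y')|\le\liminf_{n\to\infty}\frac{D(\delta_{y+nv},\delta_{y'+nv})}{n}=0 .$$
Taking $y,y'\in\mathbb Q^d$ and using continuity proves (b). ∎

### B.2 Proof of Theorem 4.1

Write the root as $-RZ$, with $Z$ standard Gaussian. Then $\alpha(y)=a(RZ+y)$, where $a=\operatorname{softmax}(\zeta d_1,\dots,\zeta d_k)$. Fix $\mu,\nu\in\mathcal P_r$. Constants $C$ depend only on $d$ and $k$.

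**Step 1: a uniform variation bound.** Along any straight line, $d_i^2$ is a polynomial of degree at most two. The equation $d_i-d_j=c$ implies
$$(d_i^2-d_j^2-c^2)^2=4c^2d_j^2 .$$
This equation has degree at most four along the line. It holds identically for at most four values of $c$, since at a fixed point it is a monic quartic in $c$.

The variation of a continuous function is the integral of its number of preimages, by Banach's indicatrix theorem. Hence $S(\zeta(d_i-d_j))$ has variation at most $4$ along the line. Almost everywhere on the line,
$$a_i'=\zeta\sum_{j\ne i}a_ia_j(d_i'-d_j'),\qquad a_ia_j\le S'(\zeta(d_i-d_j)).$$
So $a_i$ has variation at most $4(k-1)$ along every line. Integrating over lines parallel to $y-y'$, we obtain, for every ball $B$ of radius $\ell$,
$$\int_B|a_i(Rz+y)-a_i(Rz+y')|\,dz\le C\ell^{d-1}|y-y'|/R. \tag{7}$$
Summing over a lattice cover by unit balls gives
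$$\mathbb E\big[(1+|Z|)\,|a_i(RZ+y)-a_i(RZ+y')|\big]\le C|y-y'|/R .$$
Thus the error in (6) tends to zero, and $N_{\alpha,R}(\delta_y,\delta_{y'})\le C|y-y'|$. By Lemma A.2(iii), it suffices to find the pointwise limit of $N_{\alpha,R}(f)$.

**Step 2: removing the singular set.** Fix $\Theta$ and define
$$dM_R(z)=R\,q(z)\sum_i|t_i(z)|\,\Big|\int a_i(Rz+y)\,df(y)\Big|\,dz .$$
Then $N_{\alpha,R}(f)=\mathbb E_\Theta M_R(\mathbb R^d)$. By (7), every ball $B$ of radius $\ell$ satisfies
$$M_R(B)\le Cr\ell^{d-1}\sup_{z\in B}|z|q(z). \tag{8}$$
The measures $M_R$ are therefore tight, and their masses are bounded uniformly in $R$ and $\Theta$.

Let $K$ be the set where two of the $t_i$ vanish or three of the $|t_i|$ agree. It is a finite union of subspaces of codimension two. Indeed, the lines are nonparallel, and three distinct points of a sphere are never collinear.

A bounded part of $K$ is covered by $O(\ell^{2-d})$ open balls of radius $\ell$. By (8), their total $M_R$-mass is $O(\ell)$, uniformly in $R$. It therefore suffices to find the local weak limit of $M_R$ off $K$.

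**Step 3: the limit on a wall.** Near a point with a unique leader, the density of $M_R$ is $O(Re^{-cR})$ for some $c>0$. Every other point outside $K$ lies on exactly one wall. After changing the sign of a direction, we may assume that this wall is $\Sigma^-_{ij}$.

Put $e=(\theta_i-\theta_j)/|\theta_i-\theta_j|$. Since $d_i^2-d_j^2=t_j^2-t_i^2$,
$$\zeta(d_i-d_j)(z)=\gamma(z)\langle z,e\rangle,\qquad \gamma(z)=-\frac{\zeta\,|\theta_i-\theta_j|\,\langle z,\theta_i+\theta_j\rangle}{d_i(z)+d_j(z)} .$$
The function $\gamma$ is homogeneous of degree zero. Near the chosen point it is continuous and bounded away from zero. On the wall, $|\gamma|$ is the argument of $\mathbf 1_B$ in (3).

In this neighbourhood, write $z=w+(b/R)e$ with $w\perp e$. Up to errors $O(e^{-cR})$,
$$a_i(Rz+y)=S\big(\gamma(z+y/R)\,(b+\langle y,e\rangle)\big),\qquad a_j=1-a_i,$$
and all other weights vanish. Because $f$ has mass zero, the integral of this sigmoid against $f$ is $O(e^{-c|b|})$, uniformly in large $R$. Also $R\,dz=db\,d\mathcal H^{d-1}(w)$. By dominated convergence, $M_R$ converges locally to the measure on the wall with density
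$$2|t_i(w)|\,q(w)\int_{\mathbb R}\Big|\int S\big(|\gamma(w)|(b+\langle y,e\rangle)\big)\,df(y)\Big|\,db .$$
The sign of $\gamma$ is irrelevant because $S(-t)=1-S(t)$.

By Step 2, we may sum over the walls and take the expectation in $\Theta$. Rotating $(\Theta,w)$ by an independent Haar matrix preserves $t_i(w)$, $q(w)$ and $\gamma(w)$, and makes $e$ uniform. This proves (4).

**Step 4: the constants.** Formula (3) gives $\kappa<\infty$. Each line $i$ is the unique leader somewhere: near $\theta_i$ if $\zeta<0$, and near a generic point of $\theta_i^\perp$ if $\zeta>0$. A path that joins two such regions and avoids $K$ must meet a wall. Walls are relatively open in their hyperplanes, so $\kappa>0$.

The two bounds follow from $0\le\mathrm{SW}^\lambda_1\le\mathrm{SW}_1$, and Dirac masses attain the upper one. For the lower one, dilate two distinct measures with equal means by $\varepsilon\to0$. Then $\mathrm{SW}_1$ is proportional to $\varepsilon$, while Taylor's formula gives $\mathrm{SW}_1^\lambda=O(\lambda\varepsilon^2)$. Dominated convergence in $\lambda$ gives $D_\infty/\mathrm{SW}_1\to1$.

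Now let $\Theta$ be orthonormal, and let $p(c)=\sqrt{2/\pi}\,e^{-c^2/2}$ for $c>0$. Put $F(c)=\mathbb P(|Z_1|<c)$ if $\zeta<0$, and $F(c)=\mathbb P(|Z_1|>c)$ if $\zeta>0$.

On the hyperplane of a wall, the image of $q\,d\mathcal H^{d-1}$ under $c=|t_i|$ is $p(c)^2\,dc/\sqrt2$. The conditions on the other lines contribute the factor $F(c)^{k-2}$. There are $k(k-1)$ walls, so integration by parts gives
$$\kappa=\sqrt2\,k(k-1)\int_0^\infty c\,p^2F^{k-2}\,dc=\pm\sqrt2\int_0^\infty(c^2-1)\,kF^{k-1}p\,dc ,$$
where the sign is that in $F'=\pm p$. The function $kF^{k-1}p$ is the density of $\max_i|Z_i|$ if $\zeta<0$, and of $\min_i|Z_i|$ if $\zeta>0$. This proves (5). ∎

### B.3 Proof of Theorem 5.2

**Coordinates.** Let $Q$ be Haar distributed on $\mathrm O(d)$, and let $z\sim\mathcal N(0,R^2I_d)$ be independent of $Q$. Take $\Theta$ to be the first $k$ columns of $Q$ and the root to be $-Qz$. An invariant splitting map then has the form
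$$\alpha(y)=a(z+Q^\top y),$$
where $a$ is its value on the tree formed by the first $k$ coordinate axes. The function $a$ is invariant under $\mathrm O(d-k)$ acting on $z^\perp=(z_{k+1},\dots,z_d)$.

For $k<d$, let $\Phi(z)=(z_1,\dots,z_k,|z^\perp|)\in\mathbb R^m$. For $k=d$, let $\Phi$ be the identity. Put
$$U=\Phi(z),\qquad P=\mathrm D\Phi(z)\,Q^\top .$$
The Jacobian $\mathrm D\Phi(z)$ has orthonormal rows. Hence $P$ is uniform and independent of $z$. For $y\in B_r$,
$$|\Phi(z+Q^\top y)-U-Py|\le\frac{r^2}{2|z^\perp|}, \tag{9}$$
and the left side is zero when $\Phi$ is the identity. We identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}\subset\mathbb R^d$, so that $a=a\circ\Phi$.

#### Every limit has the stated form

In this part we take $\Phi$ to be the identity also when $k=d-1$. Suppose that $D_{\alpha_n,R_n}\to D$ locally uniformly. Write $N_n=N_{\alpha_n,R_n}$, and suppress $n$ in $\alpha$, $a$ and $R$.

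**Step 1: separating $\mathrm{SW}_1$.** Each $D_{\alpha_n,R_n}$ is bounded on $\mathcal P_r^2$. By uniform convergence and (6), the $N_n$ are uniformly bounded there. Hence, uniformly in $y\in B_r$,
$$\mathbb E|\alpha_i(y)-\alpha_i(0)|\le\mathbb P(|z_i|\le\sqrt R)+N_n(\delta_y,\delta_0)/\sqrt R\longrightarrow0 .$$
A second use of (6) gives $N_n\to D-\mathrm{SW}_1$ locally uniformly. This limit is therefore continuous. Let $\omega(\varepsilon)$ be the average of $(D-\mathrm{SW}_1)(\delta_y,\delta_0)$ over $y\in B_\varepsilon$. Then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

**Step 2: the weights vary slowly.** For each $r$ there are numbers $\eta_n\to0$ such that
$$\mathbb E\big[|U_i|F(U+u)\big]\le(1+\eta_n)\,\mathbb E\big[|U_i|F(U)\big]+\eta_n \tag{10}$$
for all $i\le k$, all $|u|\le r$ and all Borel $F:\mathbb R^m\to[0,2]$.

To see this, let $w_i$ be $|U_i|$ times the density of $U$. That density is proportional to $e^{-|U|^2/2R^2}$, with the additional factor $U_m^{d-k-1}\mathbf 1\{U_m>0\}$ if $k\le d-2$. Consider the set where
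$$|U_i|\ge R^{1/4},\qquad |U|\le R^{3/2},\qquad\text{and, if }k\le d-2,\quad U_m\ge R^{1/4}.$$
On this set, $w_i(U)/w_i(U+u)\to1$ uniformly.

The complement has vanishing $w_i$-mass. The failure of the first condition has mass $O(R^{-1/2})$, and that of the second has exponentially small mass. The failure of the third has mass $O(R^{1-3(d-k)/4})=O(R^{-1/2})$. This proves (10). The same proof applies with $z$ in place of $U$.

**Step 3: local oscillation.** Fix $\varepsilon>0$. Let $o_i(p)$ be the average of $|a_i(p+y)-a_i(p)|$ over $y\in B_\varepsilon\subset\mathbb R^d$. Then $o_i=o_i\circ\Phi$, and Step 1 gives
$$\sum_i\mathbb E\big[|z_i|\,o_i(z)\big]\longrightarrow\omega(\varepsilon). \tag{11}$$
If $|p-p'|\le\varepsilon/2$, compare both $a_i(p)$ and $a_i(p')$ with the values of $a_i$ on the ball of radius $\varepsilon/2$ about $p$. This gives
$$|a_i(p)-a_i(p')|\le2^d\big(o_i(p)+o_i(p')\big). \tag{12}$$

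**Step 4: a limit on $\mathbb R^m$.** Define feature distances on $\mathbb R^m$ by
$$N_n^0(h)=\sum_i\mathbb E\Big[|U_i|\,\Big|\int a_i(U+u)\,dh(u)\Big|\Big].$$
For $u,u'\in B_r$ with $|u-u'|\le\varepsilon/2$, equations (10)–(12) give, uniformly,
$$N_n^0(\delta_u,\delta_{u'})\le2^{d+1}\omega(\varepsilon)+o(1).$$
By Lemma A.2, a subsequence converges locally uniformly to a feature distance $N$. By (10), $N(\tau_uh)\le N(h)$ for all $u$ and $h$. Applying this also to $-u$ shows that $N$ is translation invariant.

**Step 5: flattening.** If $\Phi$ is the identity, then $N_n=\mathsf S_mN_n^0$. Otherwise, on $\mathcal P_r^2$,
$$|N_n-\mathsf S_mN^0_n|\le2\sup_{y\in B_r}\sum_i\mathbb E\Big[|U_i|\,\big|a_i(\Phi(z+Q^\top y))-a_i(U+Py)\big|\Big].$$
The event $U_m<R^{1/4}$ contributes $o(1)$, by Step 2. Off this event and for large $n$, (9) and (12) bound the difference of the two values of $a_i$ by
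$$2^d\big(o_i(z+Q^\top y)+o_i(U+Py)\big).$$
Condition on $Q$ in the first term and on $P$ in the second. Each of these matrices is independent of $z$, so (10) and (11) apply. They give
$$|N_n-\mathsf S_mN_n^0|\le2^{d+2}\omega(\varepsilon)+o(1).$$
Let $n\to\infty$ along the subsequence, and then let $\varepsilon\to0$. We obtain $D=\mathrm{SW}_1+\mathsf S_mN$.

#### Every distance of the stated form is a limit

We return to the original definition of $\Phi$. Let $N$ be a translation-invariant feature distance on $\mathbb R^m$. Averaging over $\mathrm O(m)$ does not change $\mathsf S_mN$, so we may assume that $N$ is $\mathrm E(m)$-invariant. Fix $r,\varepsilon>0$.

**Step 6: periodic features.** For $\ell>2r$, choose continuous $g_1,\dots,g_J$ such that $\sum_j|\int g_j\,dh|$ is within $\varepsilon$ of $N(h)$ for all pairs of probability measures on $[0,\ell]^m$. Let $\varpi:\mathbb R^m\to[0,\ell]^m$ replace each coordinate by its distance to $2\ell\mathbb Z$. The functions $G_j=g_j\circ\varpi$ are continuous and periodic. With $v$ uniform on $[0,2\ell]^m$, put
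$$N'(h)=\sum_j\mathbb E_v\Big|\int G_j(v+u)\,dh(u)\Big| .$$

The map $u\mapsto\varpi(v+u)$ is always $1$-Lipschitz. Outside an event of probability at most $2mr/\ell$, it agrees on $B_r$ with an element of $\mathrm E(m)$. By Lemma A.2(ii), on $\mathcal P_r^2$,
$$|N'-N|\le\varepsilon+\frac{2mr}{\ell}\sup_{|u|\le2r}N(\delta_0,\delta_u).$$
We choose $\ell$ so large that the right side is at most $2\varepsilon$.

**Step 7: the splitting map.** The vector $V=U/R$ has a density that does not depend on $R$. Choose continuous functions $\chi_j\ge0$ with disjoint compact supports such that
$$\mathbb E\big[(|V_1|+|V_2|)\chi_j(V)\big]=1 .$$
Put $H(u)=\sum_j\chi_j(u/R)G_j(u)$ and
$$A=\Big(\frac1k+\frac HR,\ \frac1k-\frac HR,\ \frac1k,\dots,\frac1k\Big).$$
For large $R$, the map $A$ takes values in $\Delta_{k-1}$.

For an arbitrary system of lines, let $x_1$ be the source of its first line and let $t=(\langle y-x_1,\theta_i\rangle)_{i\le k}$. Set
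$$\alpha(y,\mathcal L)=A\Big(t,\ \big(|y-x_1|^2-|t|^2\big)_+^{1/2}\Big),$$
omitting the last argument if $k=d$. This map is jointly continuous and invariant. On our trees it corresponds to $a=A\circ\Phi$.

The error in (6) is $O(1/R)$. The functions $\chi_j$ and $G_j$ are bounded and uniformly continuous, and the $\chi_j$ have disjoint supports. By (9) and dominated convergence, uniformly on $\mathcal P_r^2$,
$$N_{\alpha,R}(f)=\sum_j\mathbb E\Big[(|V_1|+|V_2|)\chi_j(V)\,\Big|\int G_j(RV+Py)\,df(y)\Big|\Big]+o(1).$$
By the Riemann–Lebesgue lemma, $(V,\ RV\bmod2\ell)$ converges in law to $(V,v)$, with $v$ uniform and independent of $V$. The sum therefore converges to $\mathsf S_mN'(f)$. The convergence is uniform on $\mathcal P_r^2$ by Lemma A.2(iii).

Thus $|D_{\alpha,R}-\mathrm{SW}_1-\mathsf S_mN|\le3\varepsilon$ on $\mathcal P_r^2$ for all large $R$. Taking $r=n$, $\varepsilon=1/n$ and a sufficiently large $R_n\ge n$ completes the proof. ∎

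### B.4 Proof of Corollary 5.3

Let $f_n=\mu_n-\nu_n$, with density $2\psi(y)\sin ny_1$. Let $\xi$ be the length of the projection of the first coordinate vector $e_1$ onto $\ker P$. For $1\le m<d$, the variable $\xi^2$ has law $\mathrm{Beta}(\frac{d-m}2,\frac m2)$. Hence $\mathbb P(\xi\le t)\asymp t^{d-m}$ for $0<t\le1$. For $m=d$ we have $\xi=0$.

**Upper bound.** Repeated integration by parts along $\ker P$ gives $\|P\sharp f_n\|_{\mathrm{TV}}\le C(1+n\xi)^{-d}$. Therefore
$$\mathbb E\|P\sharp f_n\|_{\mathrm{TV}}=O(n^{-(d-m)}).$$
On $\mathcal P_1^2$, both $N$ and the sliced distance of $\mathbb R^m$ are bounded by a multiple of total variation. To see this, use a coupling that leaves the common mass in place. The slicing $\mathsf S_m$ of the sliced distance of $\mathbb R^m$ is $\mathrm{SW}_1$, so the upper bound follows. The same argument with $m=1$ gives $\mathrm{SW}_1(f_n)=O(n^{-(d-1)})$.

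**Lower bound.** Let $q_j$ be the density of $\mathcal N(0,4^{-j}I_m)$, and put
$$N(h)=\sum_{j\ge1}j^{-2}\|q_j*h\|_{L^1}.$$
By Lemma A.2(i), this is a translation-invariant feature distance. Choose $j=\lceil\log_2n\rceil$. Evaluating the Fourier transform at $nPe_1$ gives
$$\|q_j*P\sharp f_n\|_{L^1}\ge e^{-1/2}\,|\widehat{f_n}(nP^\top Pe_1)| .$$
The function $\widehat{f_n}$ is $2$-Lipschitz, and $|\widehat{f_n}(ne_1)|\to1$. For large $n$, the last modulus is thus at least $1/2$ whenever $\xi\le1/(8n)$. It follows that
$$\mathsf S_mN(f_n)\ge c\,n^{-(d-m)}/\log^2n .$$

**The hierarchy.** Slicing from $\mathbb R^m$ to $\mathbb R^d$ factors through $\mathbb R^{m+1}$ when $m<d$. By Theorem 5.2 and Lemma A.2(i), the classes $\mathcal D_k$ are therefore nested. The two bounds show that each inclusion up to $k=d-1$ is strict. Finally, both $k=d-1$ and $k=d$ give $m=d$. ∎
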